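# The Exact Worst Case of an Adaptive Scheme for Two Competing Queues under Arbitrary Data Traffic

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Voice and data packets compete for a slotted noisy channel. Shwartz and Makowski tune the probability of serving voice by a projected stochastic approximation, and show that the mean voice queue is held at a prescribed level $V$ when both streams are i.i.d. with finite variance. Here the voice stream keeps these properties, but the data stream is arbitrary. Let $\rho<1$ be the voice load and let $v<V$ be the mean voice queue under strict priority. For step sizes $a_n\downarrow0$ with $na_n\to\infty$, the largest long-run mean voice queue that data traffic can produce is exactly

$$v+(V-v)\max\Big\{1,\ \frac1{2(1-\rho)}\Big\}.$$

For $\rho>1/2$ this value is attained by a deterministic data stream of rate zero. The constraint is met against every data stream if and only if $\rho\le1/2$ and $na_n\to\infty$. In contrast, when $na_n\to\infty$ the scheme is feasible and optimal at every voice load for all stationary ergodic data traffic, with no moment, mixing or stability condition on the data.

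## 1. INTRODUCTION:

A channel that carries voice and data should give the voice users a delay guarantee, and leave whatever capacity remains to the data. Such a guarantee is most useful if it does not depend on how the data sources behave. Their traffic may be heavy-tailed, strongly dependent, excessive or hostile.

For i.i.d. arrivals and geometric service requirements, Nain and Ross [12] minimized the mean data queue subject to a bound $V$ on the mean voice queue. Their solution tosses a coin of fixed bias whenever both queues are occupied. Shwartz and Makowski [14] learn the bias on line. In each slot they move it by $a_n$ times the difference between the voice queue and $V$, and project the result on $[0,1]$. Their Theorem 4.2 states that this policy meets the constraint and is optimal, provided the arrivals are i.i.d. with finite variance and the total load is below one. Almost sure convergence of the bias was later obtained in [11], for a larger class of networks with i.i.d. input.

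The purpose of this paper is to determine how far the assumptions on the data can be removed, while the voice arrivals remain i.i.d. with finite variance. When $na_n\to\infty$, stationarity and ergodicity of the data suffice. Without stationarity, the constraint survives exactly up to voice load $1/2$, and the worst violation above that load is computed. At load $0.9$, for instance, a data stream of rate zero makes the voice users bear five times the agreed excess $V-v$.

The mechanism can be described informally. During a long silence of the data source, the bias sinks to $0$. A short burst of data then starves the voice queue, and the queue and the bias perform half a period of an undamped oscillation. The bias swings from $0$ through $\rho$ towards $2\rho$. If $2\rho>1$, the projection erases part of the delay just incurred, and the scheme never makes up for it. The main task is to show that no data traffic, even one that observes the controller, does more harm.

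The usual O.D.E. analysis [6, 7] does not detect this effect, since it relies on uniform integrability of the observations. Here the violation comes from a vanishing fraction of the slots. Results on stochastic approximation with heavy-tailed or long-range dependent noise, such as [1], treat additive noise rather than a queue that the iterate can destabilize. Borkar et al. [2] give an example in which queue excursions make the second moment of the iterates diverge, although the iterates still converge.

Several ingredients have precedents. The idea of exciting the transients of an adaptive mechanism by low-rate bursts is due to Kuzmanovic and Knightly [8] and to Guirguis, Bestavros and Matta [4]. That a queue whose guaranteed share is below its load inherits the burstiness of its competitor is known for fixed weights [3]. Unbounded virtual queues are a standard means of enforcing average constraints, both for delays under stationary input [9] and in networks with arbitrary traffic [13]. To the best of our knowledge, the exact worst case of a projected scheme, the load threshold, and the extension of [14] to all ergodic data traffic are new. No result of [14] is used in the proofs.

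Section 2 sets up the model and Section 3 states the results. Section 4 gives estimates valid for any data traffic. The upper bound is proved in Section 5, and the matching example is built in Section 6. Ergodic traffic is treated in Section 7, and the remaining step sizes in Section 8.

Throughout, $I[\cdot]$ is an indicator, $[x]_0^1$ is the point of $[0,1]$ nearest to $x$, and $C$ is a finite constant that may change from line to line. For a sequence of random variables $Z=\{Z(n)\}$, set

$$\langle Z\rangle_N:=\frac1N\sum_{n=1}^N EZ(n).$$

Write $Z\lesssim Z'$ if $\limsup_N\langle Z-Z'\rangle_N\le0$, and $Z\approx Z'$ if $\langle Z-Z'\rangle_N\to0$. The symbols $o_P$ and $O_P$ denote convergence to zero and boundedness in probability.

## 2. MODEL AND ASSUMPTIONS:

### The queues

Voice quantities carry no superscript. Both queues are empty at time $0$, and

$$X(n+1)=X(n)+A(n)-I[X(n)>0]\,U(n)B(n),$$
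$$X^d(n+1)=X^d(n)+A^d(n)-I[X^d(n)>0]\,(1-U(n))B^d(n).\tag{2.1}$$

Here $U(n)=1$ when the channel is given to voice. The costs of a policy $\pi$ are

$$J^v(\pi):=\limsup_N\langle X\rangle_N,\qquad J^d(\pi):=\limsup_N\langle X^d\rangle_N .$$

The following assumptions are always in force, relative to some filtration $\{\mathcal F_n\}$.

**(R1):** The vectors $(A(n),B(n),B^d(n),\xi(n))$ are identically distributed, $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$, and have independent components. The variables $B(n)$ and $B^d(n)$ are Bernoulli with parameters $\mu,\mu^d\in(0,1]$, and $\xi(n)$ is uniform on $[0,1]$.

**(R2):** The voice batch $A(n)$ is a non-negative integer with mean $\lambda\in(0,\mu)$ and finite variance.

Let $\rho:=\lambda/\mu$ be the *voice* load. Denote by $f^1$ and $f^0$ the policies giving strict priority to voice and to data, respectively. Whatever the data traffic, $J^v(f^1)$ is the classical single-queue mean

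$$v:=\frac{EA(0)^2+\lambda-2\lambda^2}{2(\mu-\lambda)}.$$

**(R3):** The constraint is strictly feasible, i.e., $\delta:=V-v>0$.

### The data traffic

A *data traffic* is any sequence of non-negative integers $A^d(n)$ such that $A^d(n)$ is $\mathcal F_{n+1}$-measurable. It may react to the entire past, including the state of the controller.

The traffic is *exogenous* if the sequence of pairs $(A(n),A^d(n))$ is independent of all the variables $B,B^d,\xi$. It is *ergodic* if, in addition, this sequence of pairs is stationary and ergodic. This class contains the i.i.d. pairs of [14], as well as every stationary ergodic data stream independent of the other inputs. Stationary sequences are extended to negative times when needed.

### The adaptive scheme

The step sizes satisfy the conditions of [14], namely

$$0<a_n\downarrow0,\qquad \sum_na_n=\infty.\tag{2.2}$$

Starting from any $\eta(0)\in[0,1]$, set

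$$\eta(n)=\big[\eta(n-1)+a_n(X(n)-V)\big]_0^1,\qquad n\ge1.\tag{2.3}$$

Fix a non-decreasing Lipschitz function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. The coin of slot $n$ *shows heads* if $\xi(n)<\varphi(\eta(n))$. When both queues are occupied, the policy $\alpha$ serves voice on heads and data on tails. When only one queue is occupied, that queue is served.

Up to a shift of indices, the scheme of [14] is the case $\varphi(\eta)=\eta$. A general $\varphi$ covers other parametrizations of the bias.

### Comparison systems

For $i=0,1$, let $Y_L^i(n)$ be the voice queue at time $n$ in a system that starts empty at time $n-L$, has the same inputs, and uses $f^i$. The recursion (2.1) is monotone in the state under either priority rule. Thus $Y^i_L(n)$ increases with $L$, and induction gives, under $\alpha$ and for $n\ge L$,

$$X(n)\ge Y^1_L(n),\tag{2.4}$$
$$X(n)\ge Y^0_L(n)\quad\text{if no coin shows heads in slots } n-L,\dots,n-1.\tag{2.5}$$

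The sequences $Y_L^1$ and their limit $Y^1_\infty$ are stationary and ergodic, and $EY^1_L\uparrow EY^1_\infty=v$. Under ergodic traffic $Y^0_L$ is also stationary and ergodic, and $EY_L^0\uparrow J^v(f^0)\le\infty$.

Exogenous traffic admits a second construction, with the same law for the queues and the bias. Each packet carries an independent geometric number of required attempts, unknown to the controller, and each queue is served in order of arrival. Let $S(n)$ be the work arriving in slot $n$ and let $W(n)$ be the total unfinished work. Under every non-idling policy,

$$W(n+1)=(W(n)-1)^++S(n),\tag{2.6}$$

and no policy has a smaller workload. The data workload is smallest under $f^0$. By lack of memory, under any policy,

$$E[W(n)\mid\text{observed history}]=X(n)/\mu+X^d(n)/\mu^d.\tag{2.7}$$

## 3. THE GUARANTEE AND ITS LIMITS:

Set

$$\bar\varphi:=\int_0^1\varphi(s)\,ds,\qquad \kappa:=\max\Big\{1,\frac{1-\bar\varphi}{1-\rho}\Big\}.$$

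For the scheme of [14], $\bar\varphi=1/2$. All statements assume (R1)–(R3) and (2.2).

**Theorem 3.1.** *If $na_n\to\infty$, then*

$$\max_{\text{data traffic}}J^v(\alpha)=v+\kappa(V-v).\tag{3.1}$$

*If moreover $\rho>\bar\varphi$, the maximum is attained by a deterministic $\{0,1\}$-valued sequence with $N^{-1}\sum_{n\le N}A^d(n)\to0$. For this sequence, $N^{-1}\sum_{n\le N}X(n)$ converges in $L^1$ to the value (3.1).*

The upper bound is proved in Section 5 and the example is given in Section 6. When $\kappa=1$, the traffic $A^d\equiv1$ attains the bound by Theorem 3.4 below, since then $J^v(f^0)=\infty$.

**Theorem 3.2.** *There is a constant $c_0>0$, depending only on $\lambda,\mu,\varphi$, such that if $\gamma:=\liminf_n na_n<\infty$, then*

$$\sup_{\text{data traffic}}J^v(\alpha)\ge V+c_0/\gamma .$$

*The supremum is infinite when $\gamma=0$.*

This is proved in Section 8. The two theorems together give the following criterion.

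**Corollary 3.3.** *The bound $J^v(\alpha)\le V$ holds for every data traffic if and only if $\rho\le\bar\varphi$ and $na_n\to\infty$.*

Thus the customary choice $a_n=1/n$ fails at every load. Since $\bar\varphi<1$, no choice of $\varphi$ is safe at all loads. For example, projecting on $[0,\Lambda]$ with $\Lambda\ge1$ and using the bias $\eta\wedge1$ corresponds, after rescaling, to $\varphi(\eta)=\Lambda\eta\wedge1$. The load condition then reads $\rho\le1-1/(2\Lambda)$.

When $na_n\to\infty$, no ergodic traffic produces a violation.

**Theorem 3.4.** *If $na_n\to\infty$ and the data traffic is ergodic, then under $\alpha$*

$$\lim_N\langle X\rangle_N=\min\{V,J^v(f^0)\}.$$

*Moreover, $J^d(\alpha)\le J^d(\pi)$ for every non-anticipative policy $\pi$ with $J^v(\pi)\le V$.*

The proof is in Section 7. The data batches may have infinite mean here. The last inequality is of course informative only when the optimal data cost is finite. Proposition 8.1 shows that the condition $na_n\to\infty$ cannot simply be deleted, even for i.i.d. traffic.

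## 4. STABILITY UNDER ARBITRARY DATA TRAFFIC:

In Sections 4 and 5 the data traffic is arbitrary and $b_n:=1/a_n=o(n)$. Define

$$h(x):=\frac{x(x+1-2\lambda)}{2(\mu-\lambda)},\qquad g(\eta):=\frac{1-\varphi(\eta)}{1-\rho},\qquad G(\eta):=\int_\eta^1g(s)\,ds .$$

Since $\lambda<1$, the function $h$ is non-negative and increasing on the non-negative integers. If voice is selected with conditional probability $u$, direct computation shows that the conditional mean increment of $h(X)$ is $v+X(\rho-u)/(1-\rho)$. Under $\alpha$, $u\ge\varphi(\eta)$ whenever $X>0$. Hence

$$E[h(X(n+1))-h(X(n))\mid\mathcal F_n]\le v-X(n)+g(\eta(n))X(n).\tag{4.1}$$

Discretization errors will be measured by

$$e(n):=(X(n)+V)\,|\eta(n)-\eta(n-1)|.$$

**Lemma 4.1.** *There are variables $R^\pm(n)\ge0$ such that, on every sample path and for every $F$ with Lipschitz derivative $f$ on $[0,1]$,*

$$b_n\big[F(\eta(n))-F(\eta(n-1))\big]=f(\eta(n))(X(n)-V)-f(1)R^+(n)+f(0)R^-(n)+r(n),\tag{4.2}$$

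*where $|r(n)|\le\mathrm{Lip}(f)\,e(n)$. For fixed $F$, the sum of the left side over $n\le N$ is at most $2b_N\max|F|=o(N)$ in absolute value.*

**Proof:** Let $z:=\eta(n-1)+a_n(X(n)-V)$, $R^+(n):=b_n(z-1)^+$ and $R^-(n):=b_n(-z)^+$. Integrate $s\mapsto f([s]_0^1)$ from $\eta(n-1)$ to $z$. On this range, $[s]_0^1$ lies between $\eta(n-1)$ and $\eta(n)$, which gives (4.2). The last claim follows by summation by parts, as $b_n$ is non-decreasing. Δ

**Lemma 4.2.** *The averages $\langle X\rangle_N$ are bounded, $EX(N)=O(\sqrt N)$, and $e\approx0$.*

**Proof:** Fix $M\ge V$ and let $\chi(n):=(X(n)-M)^+$. The bias does not decrease when $\chi(n)>0$. Separating the cases $X(n)\le2M$ and $X(n)>2M$ gives

$$e(n)\le9M^2a_n+3\chi(n)(\eta(n)-\eta(n-1)).$$

By summation by parts,

$$\sum_{n=1}^N\chi(n)(\eta(n)-\eta(n-1))\le\sum_{n=1}^N(\chi(n)-\chi(n-1))(1-\eta(n-1))\le\sum_{n=1}^NA(n-1)I[X(n)>M].$$

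Consequently,

$$e(n)\lesssim3A(n-1)I[X(n)>M].\tag{4.3}$$

In particular, $\langle e\rangle_N$ is bounded.

Apply Lemma 4.1 to $F=G$, for which $f(1)=0$ and $f(0)\le0$. It gives $g(\eta)(X-V)\lesssim Ce$, so $\langle g(\eta)X\rangle_N$ is bounded. Summing (4.1) now yields

$$Eh(X(N+1))+N\langle X\rangle_N\le CN,$$

which proves the first two claims. By the Cauchy–Schwarz and Markov inequalities, (4.3) then implies $\limsup_N\langle e\rangle_N\le C/\sqrt M$. Let $M\to\infty$. Δ

Since $V>0$, it follows that $|\eta(n)-\eta(n-1)|\approx0$. Lemmas 4.1 and 4.2 also give, for Lipschitz $f$,

$$f(\eta)(X-V)\gtrsim0\qquad\text{if } f(0)=0\le f(1),\tag{4.4}$$

with $\approx$ in place of $\gtrsim$ if $f(0)=f(1)=0$.

**Lemma 4.3.** *If $Y$ is bounded, stationary and ergodic, and $\omega$ is Lipschitz, then $\omega(\eta)(Y-EY)\approx0$.*

**Proof:** On a block of $\ell$ consecutive slots, replace $\omega(\eta(n))$ by its first value. This gives

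$$\Big|\sum\omega(\eta(n))(Y(n)-EY)\Big|\le C\Big|\sum(Y(n)-EY)\Big|+C\ell\sum|\eta(n)-\eta(n-1)|,$$

all sums being over the block. Summing over blocks,

$$\limsup_N\big|\langle\omega(\eta)(Y-EY)\rangle_N\big|\le C\,E\Big|\frac1\ell\sum_{n=1}^\ell Y(n)-EY\Big|.$$

The right side tends to $0$ as $\ell\to\infty$, by the ergodic theorem. Δ

## 5. AN UPPER BOUND ON THE VOICE QUEUE:

The next proposition bounds the voice queue, including its rare large excursions, in terms of where the bias spends its time.

**Proposition 5.1.** *Assume $na_n\to\infty$.*

**(1):** *Let $k:[0,1]\to[1,\infty)$ be Lipschitz, and suppose that*

$$K(\eta):=\int_\eta^1k(s)\,ds>G(\eta),\qquad0\le\eta<1.\tag{5.1}$$

*Then $X\lesssim v+\delta\,k(\eta)$ for every data traffic.*

**(2):** *If $\{X(n)\}$ is uniformly integrable, then $X\lesssim V$.*

**Proof:** In case (1) put $\sigma=1$. In case (2) put $\sigma=0$ and $k\equiv1$. In both cases $D:=\sigma G-K$ is negative on $[0,1)$ and vanishes at $1$.

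Fix $\varepsilon>0$. Let $\theta$ be the convex function with $\theta(-\varepsilon)=0$ and $\theta'(s)=[1+s/\varepsilon]_0^1$. Define

$$\Psi(b,x,\eta):=b\,\theta\big(h(x)/b+D(\eta)\big)+bK(\eta)\ge0.$$

This is a smoothed maximum of $h(x)+b\sigma G(\eta)$ and $bK(\eta)$. The weight of the first of these at time $n$ is

$$\vartheta(n):=\theta'\big(a_nh(X(n))+D(\eta(n))\big)\in[0,1].$$

The passage from $\Psi(b_n,X(n),\eta(n-1))$ to $\Psi(b_{n+1},X(n+1),\eta(n))$ is made one argument at a time. In Steps 1–3, constants may depend on $\varepsilon$ and $k$. The symbols $X,\eta,\vartheta,A$ refer to time $n$, and $g,k$ are evaluated at $\eta(n)$ unless another argument is shown.

**Step 1: the bias.** Apply (4.2) to $F(s):=\theta(a_nh(X)+D(s))+K(s)$. Its derivative is

$$f(s)=-\theta'\,\sigma g(s)-(1-\theta')\,k(s),$$

where $\theta'$ is evaluated at $a_nh(X)+D(s)$. The Lipschitz constant of $f$ is bounded independently of $n$ and $X$, and $f(0)\le0$. At $s=1$, $\theta'=1$ and $g=0$, so $f(1)=0$. Thus the upper projection does not contribute, and the increment of $\Psi$ is at most

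$$\big[\vartheta\sigma g+(1-\vartheta)k\big](V-X)+Ce(n).\tag{5.2}$$

**Step 2: the queue.** Let $H:=h(X(n+1))-h(X)$ and $s:=a_nh(X)+D(\eta)$. The increment of $\Psi$ is at most

$$\vartheta H+|H|\,\big|\theta'(s+a_nH)-\theta'(s)\big|.$$

Since $X(n+1)\ge X-1$, both derivatives equal $1$ unless $X+1\le C/\sqrt{a_n}$. Moreover $|H|\le C(X+1)(A+1)^2$. The second term is therefore at most

$$C(X+1)(A+1)^2\min\{1,\sqrt{a_n}\,(A+1)^2\}.$$

By (R2) and dominated convergence, its conditional mean is at most $\epsilon_n(X+1)$, where $\epsilon_n\to0$ is deterministic. By (4.1), the conditional mean increment is at most

$$\vartheta(v-X+gX)+\epsilon_n(X+1).\tag{5.3}$$

**Step 3: the step size.** With $s=h(x)/b+D$, convexity gives

$$\partial_b\Psi=\theta(s)+\theta'(s)(D-s)+K\le\theta(D)+K\le C.$$

The increment is thus at most $C(b_{n+1}-b_n)$. These terms sum to $o(N)$.

**Step 4: summation.** Add the three increments, take expectations, and sum over $n\le N$. Since $\Psi\ge0$, Lemma 4.2 yields

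$$0\lesssim\vartheta(v-X)+(1-\vartheta)k(V-X)+\vartheta g\,\big(\sigma V+(1-\sigma)X\big).$$

Rearranging, and using $(1-\vartheta)k\delta\le k\delta$,

$$X-v\lesssim\delta k-(1-\vartheta)(k-1)(X-v)+\vartheta g\,\big(\sigma V+(1-\sigma)X\big).\tag{5.4}$$

Let $w(\eta):=\theta'(D(\eta))$. Then $0\le\vartheta-w(\eta)\le\min\{1,a_nh(X)/\varepsilon\}$. As $\langle X\rangle_N$ is bounded and $a_n\to0$,

$$|\vartheta-w(\eta)|\approx0.\tag{5.5}$$

The function $w$ vanishes outside $\{D>-\varepsilon\}$, and these sets shrink to $\{1\}$ as $\varepsilon\downarrow0$. Since $g(1)=0$, the number $s_\varepsilon:=\max(wg)$ tends to $0$ with $\varepsilon$.

In case (2), (5.5) and uniform integrability reduce (5.4) to $X\lesssim V+s_\varepsilon X$. Letting $\varepsilon\downarrow0$ proves the claim.

In case (1), put $Y:=Y_L^1\wedge M$. By (2.4), (5.5) and Lemma 4.3,

$$(1-\vartheta)(k-1)(X-v)\gtrsim(1-w)(k-1)(EY-v)\ge-(v-EY)\max k .$$

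Hence (5.4) gives $X\lesssim v+\delta k+(v-EY)\max k+s_\varepsilon V$. Let $L,M\to\infty$ and then $\varepsilon\downarrow0$. Δ

**Proof of the upper bound in Theorem 3.1:** Since $g$ is non-increasing,

$$G(\eta)\le(1-\eta)G(0)=(1-\eta)\frac{1-\bar\varphi}{1-\rho}.$$

Every constant $k>\kappa$ therefore satisfies (5.1). Let $k\downarrow\kappa$. Δ

**Remark 5.2.** Suppose the upper projection in (2.3) is removed, and the resulting iterate $\tilde\eta\ge0$ is used through $\varphi(\tilde\eta\wedge1)$. If $na_n\to\infty$, the constraint then holds at every load and for every data traffic.

To see this, put $\eta:=(\tilde\eta/\Lambda)\wedge1$, with step sizes $a_n/\Lambda$ and bias function $\varphi(\Lambda\eta\wedge1)$. Identity (4.2) remains valid when $f(1)=0$, which is the only case used in Lemma 4.2 and Proposition 5.1. For large $\Lambda$, the new bias function has integral $1-(1-\bar\varphi)/\Lambda\ge\rho$, so that $\kappa=1$. This agrees with experience with virtual queues [9, 13], and identifies the upper projection as the cause of the violation in Theorem 3.1.

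## 6. A WORST-CASE TRAFFIC OF RATE ZERO:

The example alternates silences and bursts. The first lemma describes a silence and requires only (2.2).

**Lemma 6.1.** *Let $Y\ge0$ be stationary and ergodic with $EY<V$. Let $r_j<m_j$ be integers with $r_j\to\infty$, and suppose that*

$$\sum_{r_j<n\le m_j}a_n\to\frac1{V-EY},\qquad P\big[X(n)\le Y(n)\text{ for } r_j<n\le m_j\big]\to1.$$

*Then $\eta(m_j)\to0$ in probability.*

**Proof:** Drop the index $j$. Set $Z:=Y-EY$ and $Z^*:=\max_{r\le l\le m}\big|\sum_{r<n\le l}a_nZ(n)\big|$. On the stated event,

$$\eta(n)\le\big(\eta(n-1)+a_n(Y(n)-V)\big)^+.$$

Iteration gives

$$\eta(m)\le\Big(1-(V-EY)\sum_{r<n\le m}a_n\Big)^++2Z^*.$$

It remains to prove that $EZ^*\to0$.

Cut $(r,m]$ into blocks of length $\ell$, and replace each $a_n$ by the first step size $\bar a$ of its block. By monotonicity, this changes $EZ^*$ by at most $\ell a_rE|Z|$. For large $j$, the sum of $\ell\bar a$ over the blocks is bounded by a constant independent of $\ell$.

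Complete blocks contribute at most $CE|\ell^{-1}\sum_{n=1}^\ell Z(n)|$ in mean. An incomplete block contributes at most the maximum over blocks of $\bar a\,\Sigma$, where $\Sigma$ is the sum of $|Z|$ over the block. The mean of this maximum is at most $a_rM+CE[\Sigma;\Sigma>M]$ for any $M$. Let $j$, $M$ and $\ell$ tend to infinity, in this order. Δ

For the rest of this section, assume $\rho>\bar\varphi$. Let $s(\cdot)$ solve

$$\ddot s=\mu\big(\rho-\varphi([s]_0^1)\big),\qquad s(0)=\dot s(0)=0.\tag{6.1}$$

Conservation of energy reads

$$\tfrac12\dot s^2=\mu\int_0^s\big(\rho-\varphi(r\wedge1)\big)dr.$$

The right side is concave in $s\ge0$. It has simple zeros at $0$ and at

$$1+\frac{\rho-\bar\varphi}{1-\rho}=\kappa.$$

Hence $s$ increases from $0$ to $\kappa$ during a finite interval $[0,T]$.

**Lemma 6.2.** *Consider a sequence of deterministic times $m$ and numbers $c\to0$, and put $\ell:=\lceil T/\sqrt c\,\rceil$. Suppose that*

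*(i) $X^d(n)>0$ for $m\le n<m+\ell$;*

*(ii) $a_n/c\to1$ uniformly for $m\le n\le m+\ell$;*

*(iii) $\eta(m)\to0$ and $\sqrt c\,X(m)\to0$ in probability.*

*Then $c\sum_{m<n\le m+\ell}X(n)\to\kappa$ in probability.*

**Proof:** For $t\le T$, let $n(t):=m+\lfloor t/\sqrt c\rfloor$ and

$$y_c(t):=\sqrt c\,X(n(t)),\qquad s_c(t):=\int_0^ty_c(r)\,dr.$$

All error terms below are uniform in $t\le T$. Bounding the queue by its initial value plus the arrivals gives $\sqrt c\max_{m\le n\le m+\ell}X(n)=O_P(1)$.

Induction in (2.3) gives, with sums over $m<i\le n$,

$$1\wedge\sum a_iX(i)-V\sum a_i\ \le\ \eta(n)\ \le\ 1\wedge\Big(\eta(m)+\sum a_iX(i)\Big).$$

Since $\sum a_i=O(\sqrt c)$, it follows that

$$\eta(n(t))=s_c(t)\wedge1+o_P(1).\tag{6.2}$$

Introduce the unreflected process

$$\Xi(n):=X(m)+\sum_{m\le i<n}\big(A(i)-B(i)I[\xi(i)<\varphi(\eta(i))]\big).$$

By (i), $X-\Xi$ starts at $0$ and increases by unit steps, and only in slots where $X=0$. It therefore differs from $\max_{m\le i\le n}(-\Xi(i))^+$ by at most $1$. Thus $y_c=\Gamma p_c+o(1)$, where $p_c(t):=\sqrt c\,\Xi(n(t))$ and

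$$\Gamma p(t):=p(t)+\sup_{r\le t}(-p(r))^+.$$

The martingale part of $p_c$ has variance $O(c\ell)=O(\sqrt c)$. Doob's inequality and (6.2) give

$$p_c(t)=\mu\int_0^t\big(\rho-\varphi(s_c(r)\wedge1)\big)dr+o_P(1).$$

The map $\Gamma$ is Lipschitz in the supremum norm, and $\Gamma\dot s=\dot s$ on $[0,T]$. Comparing with (6.1),

$$\sup_{r\le t}|y_c(r)-\dot s(r)|\le C\int_0^t\sup_{r\le u}|y_c(r)-\dot s(r)|\,du+o_P(1).$$

Gronwall's lemma yields $s_c(T)\to s(T)=\kappa$ in probability. The sum in the statement differs from $s_c(T)$ by $O_P(\sqrt c)$. Δ

**Proof of the second part of Theorem 3.1:**

**Step 1: the traffic.** Put $n_1:=1$ and define recursively

$$c_j:=a_{n_j},\qquad m_j:=n_j+\Big\lceil\frac1{\delta c_j}\Big\rceil,\qquad n_{j+1}:=m_j+\Big\lceil\frac T{\sqrt{c_j}}\Big\rceil .$$

Let $A^d(n)=1$ if $m_j-1\le n<n_{j+1}-1$ for some $j$, and $A^d(n)=0$ otherwise. The data queue is then occupied for $m_j\le n<n_{j+1}$.

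The length of a burst is $O(\sqrt{c_j})$ times that of the preceding silence, so the traffic has rate zero. Also, because $na_n\to\infty$,

$$n_{j+1}/n_j\to1,\qquad\sum_{j\le J}1/c_j\sim\delta\,n_{J+1}.\tag{6.3}$$

**Step 2: the system empties early in each silence.** By (2.6),

$$W(n_j)\le1+\max_{l\le n_j}\sum_{n_j-l\le n<n_j}(S(n)-1).$$

By the strong law, the voice work arriving in the last $l$ slots is at most $(1+\rho)l/2+O_P(1)$, uniformly in $l$. Likewise, the work of the last $i$ data packets is at most $2i/\mu^d+O_P(1)$, uniformly in $i$.

For any $\varepsilon>0$, all but finitely many bursts are followed by a silence at least $1/\varepsilon$ times as long. The last $l$ slots therefore contain at most $\lceil T/\sqrt{c_j}\rceil+\varepsilon l+C_\varepsilon$ data packets. Taking $\varepsilon=\mu^d(1-\rho)/4$ gives $W(n_j)=O_P(c_j^{-1/2})$.

During the silence, a positive workload has drift $\rho-1$. With probability tending to one, the system thus empties between $n_j$ and $r_j:=n_j+\lceil c_j^{-3/4}\rceil$. On that event,

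$$X(n)\le Y^1_\infty(n),\qquad r_j<n\le m_j.\tag{6.4}$$

**Step 3: one burst.** Define the expected shortfall

$$d_j:=E\Big(\kappa-c_j\sum_{m_j<n\le n_{j+1}}X(n)\Big)^+\le\kappa.$$

Consider any subsequence along which $c_{j+1}/c_j\to1$. Along it, $\sum_{r_j<n\le m_j}a_n\to1/\delta$. By (6.4) and Lemma 6.1, $X(m_j)=O_P(1)$ and $\eta(m_j)\to0$ in probability. Lemma 6.2 then gives $d_j\to0$.

Consequently, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$d_j\le\varepsilon+C_\varepsilon(1-c_{j+1}/c_j)\quad\text{for all large }j.$$

**Step 4: summation.** Since $c_{j+1}\le c_j$,

$$\sum_{j\le J}\frac1{c_j}\Big(1-\frac{c_{j+1}}{c_j}\Big)\le\sum_{j\le J}\Big(\frac1{c_{j+1}}-\frac1{c_j}\Big)\le\frac1{c_{J+1}}=o(n_{J+1}).$$

Hence $\sum_{j\le J}d_j/c_j=o(n_{J+1})$. By (6.3), the intervals $(m_j,n_{j+1}]$ contribute at least $\kappa\delta N$ to $\sum_{n\le N}X(n)$, up to an error that is $o(N)$ in $L^1$.

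The remaining slots have density one. By (2.4) and the ergodic theorem, they contribute at least $N\,E[Y^1_L\wedge M]$, up to an error of the same kind. Letting $L,M\to\infty$ gives

$$E\Big(v+\kappa\delta-\frac1N\sum_{n\le N}X(n)\Big)^+\to0.$$

Together with the bound $\limsup_N\langle X\rangle_N\le v+\kappa\delta$ of Section 5, this proves convergence in $L^1$. Δ

## 7. OPTIMALITY UNDER ERGODIC TRAFFIC:

The example needs both long bursts and long periods of low bias. Under ergodic traffic, either the bursts are negligible, or they are frequent enough to keep the bias out of the region $\{\varphi<\rho\}$.

**Proof of Theorem 3.4:** Following Loynes [10], let $W_L(n)$ solve (2.6) starting from $0$ at time $n-L$. These sequences are stationary and ergodic, and increase with $L$ to a possibly infinite limit $W_\infty$. For $n\ge L$, $W_L(n)\le W(n)\le W_\infty(n)$.

**Step 1: the constraint when $EW_\infty<\infty$.** Since $X(n)\le W_\infty(n)$, the voice queue is uniformly integrable. Proposition 5.1(2) gives $X\lesssim V$.

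**Step 2: the constraint when $EW_\infty=\infty$.** Let $\eta_c>0$ be the smallest solution of $\varphi(\eta)=\rho$. The quantity

$$G(\eta)-(1-\eta)=\frac1{1-\rho}\int_\eta^1(\rho-\varphi(s))\,ds$$

is negative on $[\eta_c,1)$. By continuity it is negative on $[\eta_1,1)$ for some $\eta_1\in(0,\eta_c)$.

Choose $\eta_2\in(\eta_1,\eta_c)$ and a Lipschitz function $\omega\ge0$, supported in $[\eta_1,\eta_2]$, with $\int\omega>G(0)$. Then $k:=1+\omega$ satisfies (5.1), so

$$X\lesssim V+\delta\,\omega(\eta).$$

It suffices to prove that $\omega(\eta)\approx0$. By (4.4),

$$\omega(\eta)X\approx\omega(\eta)V.\tag{7.1}$$

Let $Q(n):=X^d(n)\wedge M$ and $\beta:=\mu(\rho-\varphi(\eta_2))>0$. Since $Q(n+1)\ge(Q(n)-1)^+$,

$$X(n+1)Q(n+1)-X(n)Q(n)\ge\big(X(n+1)-X(n)\big)(Q(n)-1)^+-X(n).\tag{7.2}$$

When $\eta(n)\le\eta_2$ and the data queue is occupied, the voice queue has drift at least $\beta$. On the support of $\omega$, the conditional mean of the right side of (7.2) is therefore at least $\beta(Q(n)-1)-X(n)$.

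Multiply (7.2) by $\omega(\eta(n))$ and sum over $n\le N$. By summation by parts, the left side is at most

$$CM\Big(X(N+1)+\sum_{n\le N}e(n)\Big),$$

whose mean is $o(N)$ by Lemma 4.2. With (7.1), this gives

$$\omega(\eta)Q\lesssim\omega(\eta)(1+V/\beta).\tag{7.3}$$

By (2.7), the conditional mean of $W(n)\wedge M$ given the observed history is at most $X(n)/\mu+Q(n)/\mu^d$. Hence (7.1), (7.3) and Lemma 4.3 imply

$$\omega(\eta)\,E[W_L\wedge M]\ \approx\ \omega(\eta)\,(W_L\wedge M)\ \lesssim\ \omega(\eta)\Big(\frac V\mu+\frac{1+V/\beta}{\mu^d}\Big).$$

The last factor does not depend on $L$ or $M$, whereas $E[W_L\wedge M]\uparrow\infty$. Thus $\omega(\eta)\approx0$.

**Step 3: the lower bound.** Fix $u<\min\{V,J^v(f^0)\}$. Choose $L$ and $M$ so that $Y:=Y^0_L\wedge M$ has mean at least $u$. For $\varepsilon<1/2$, let $\omega_0(\eta):=(1-\eta/\varepsilon)^+$. By (4.4),

$$(1-\omega_0(\eta))X\gtrsim(1-\omega_0(\eta))V.$$

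For $n-L\le i<n$, the probability that $\eta(n)<\varepsilon$ and coin $i$ shows heads is at most

$$\varphi(2\varepsilon)+P[\eta(i)-\eta(n)>\varepsilon].$$

For fixed $n-i$, the last term has Cesàro limit zero by Lemma 4.2. So (2.5) and Lemma 4.3 give

$$\omega_0(\eta)X\gtrsim\omega_0(\eta)\,u-ML\,\varphi(2\varepsilon).$$

Add the two bounds and let $\varepsilon\downarrow0$, to obtain $X\gtrsim u$. Therefore $X\gtrsim\min\{V,J^v(f^0)\}$.

**Step 4: conclusion.** The policies $\alpha$ and $f^0$ have the same total workload, and $f^0$ minimizes the data workload. The voice workload under $\alpha$ is therefore at most that under $f^0$. Its mean is $EX(n)/\mu$, so $J^v(\alpha)\le J^v(f^0)$. With Steps 1–3, this proves the stated limit.

Let $\pi$ satisfy $J^v(\pi)\le V$. By (2.6) and (2.7),

$$\langle X\rangle^\alpha_N/\mu+\langle X^d\rangle^\alpha_N/\mu^d\le\langle X\rangle^\pi_N/\mu+\langle X^d\rangle^\pi_N/\mu^d .$$

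If $V\le J^v(f^0)$, then $\langle X\rangle_N^\alpha\to V$, and $J^d(\alpha)\le J^d(\pi)$ follows. Otherwise $\langle X\rangle_N^\alpha\to J^v(f^0)$. The same inequality with $f^0$ in place of $\pi$ then gives $J^d(\alpha)\le J^d(f^0)\le J^d(\pi)$. Δ

## 8. RAPIDLY DECREASING STEP SIZES:

A burst at time $n$ can create a cumulative voice backlog of order $1/a_n$. If $na_n$ does not tend to infinity, a single burst is visible in the running average.

**Proof of Theorem 3.2:** Fix $\varepsilon\in(0,\delta)$.

**Step 1: a background traffic.** Let the data arrivals be Bernoulli with parameter $p<\mu^d(1-\rho)$, independent of the other inputs. For i.i.d. work $S$ with $ES<1$, the stationary mean of (2.6) is

$$\mathsf m(S)=ES+\frac{E[S(S-1)]}{2(1-ES)}.$$

If $S^v$ and $S^d$ denote the voice and data work per slot, then

$$J^v(f^0)=\mu\big(\mathsf m(S^v+S^d)-\mathsf m(S^d)\big).$$

This is continuous in $p$, equals $v$ at $p=0$, and tends to infinity as $p\uparrow\mu^d(1-\rho)$. Choose $p$ so that $J^v(f^0)=V-\varepsilon$.

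Suppose this traffic is modified in finitely many slots. The system empties at some finite time after the last of them. In the second construction of Section 2, its voice workload is from then on at most that of an $f^0$ system started empty at that time, and hence at most that of the stationary $f^0$ system. As packets are served in order of arrival, the same ordering holds for the voice queues.

Lemma 6.1 and (2.2) now give $\eta(n)\to0$ in probability. The probability of heads thus tends to zero, and (2.5) gives

$$\liminf_nEX(n)\ge V-\varepsilon.\tag{8.1}$$

**Step 2: one more burst.** Choose $\eta_0>0$ with $\varphi(\eta_0)\le\rho/2$, and set $c_0:=\min\{\eta_0,\lambda/4\}$. For large $m$, let $\ell:=\lceil a_m^{-1/2}\rceil$ and set $A^d(n)=1$ for $m-1\le n<m+\ell-1$. This does not affect the voice queue or the bias up to time $m$.

If $\eta$ exceeds $\eta_0$ at some time in $[m,m+\ell)$, then (2.3) gives

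$$a_m\sum_{m<n\le m+\ell}X(n)\ge\eta_0-\eta(m).$$

Otherwise, uniformly for $i\le\ell$,

$$X(m+i)\ge\sum_{m\le n<m+i}\big(A(n)-B(n)I[\xi(n)<\rho/2]\big)=i\lambda/2+o_P(\ell).$$

In both cases $a_m\sum_{m<n\le m+\ell}X(n)\ge c_0-o_P(1)$. By Fatou's lemma and (8.1),

$$\langle X\rangle_{m+\ell}\ge\frac{(V-\varepsilon-o(1))\,m+(c_0-o(1))/a_m}{m+\ell}.$$

Along a sequence with $ma_m\to\gamma$, the right side tends to $V-\varepsilon+c_0/\gamma$ if $\gamma>0$, and to infinity if $\gamma=0$.

**Step 3: iteration.** Insert such bursts one after another, each late enough that its average is within $1/j$ of this limit, or exceeds $j$ when $\gamma=0$, where $j$ is the index of the burst. Later bursts do not affect earlier averages. The resulting traffic has $J^v(\alpha)\ge V-\varepsilon+c_0/\gamma$, and $\varepsilon$ is arbitrary. Δ

The last result concerns the i.i.d. setting of [14]. If all step sizes obeying (2.2) are to be allowed, as they are there, the finite variance assumed for the data cannot be weakened.

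**Proposition 8.1.** *Let the traffic be exogenous with i.i.d. pairs $(A(n),A^d(n))$ and $EA^d(0)^2=\infty$. Then $J^v(\alpha)=\infty$ for some step sizes satisfying (2.2).*

**Proof:** First, $J^v(f^0)=\infty$. Otherwise $EX(n)$ would be bounded under $f^0$. Summing (7.2) under that policy, where the drift is $\lambda$, would give $Q\lesssim1+J^v(f^0)/\lambda$ for every $M$. By (2.7), $EW_\infty$ would be finite. But for i.i.d. work, a finite mean stationary workload requires $ES^2<\infty$ [5].

Suppose $a_1,\dots,a_m$ have been chosen, with $V\sum_{n\le m}a_n\ge1$. The event $\mathcal E$ that no voice packet arrives before time $m$ has positive probability, since $\lambda<1$. On this event $\eta(m)=0$.

Let the subsequent step sizes equal $a$. For fixed $l$, the conditional probability, given $\mathcal E$, of any heads in slots $m,\dots,m+l-1$ tends to zero with $a$. By (2.5) and independence,

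$$\liminf_{a\downarrow0}EX(m+l)\ge P[\mathcal E]\,EY^0_l .$$

The right side tends to infinity with $l$. Hence $L$, and then $a\le a_m/2$, can be chosen to make $\langle X\rangle_{m+L}$ exceed any given level. Keep this step size for $\max\{L,\lceil1/a\rceil\}$ slots, and repeat with levels tending to infinity. The resulting sequence satisfies (2.2). Δ

## REFERENCES:

[1] V. Anantharam and V. S. Borkar, "Stochastic approximation with long range dependent and heavy tailed noise," *Queueing Systems* vol. 71 (2012).

[2] V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn, "The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning," *Ann. Appl. Probab.* vol. 35 (2025).

[3] S. Borst, O. Boxma and P. Jelenković, "Reduced-load equivalence and induced burstiness in GPS queues with long-tailed traffic flows," *Queueing Systems* vol. 43 (2003).

[4] M. Guirguis, A. Bestavros and I. Matta, "Exploiting the transients of adaptation for RoQ attacks on Internet resources," *Proc. IEEE ICNP* (2004).

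[5] J. Kiefer and J. Wolfowitz, "On the characteristics of the general queueing process, with applications to random walk," *Ann. Math. Statist.* vol. 27 (1956).

[6] H. J. Kushner and A. Shwartz, "An invariant measure approach to the convergence of stochastic approximations with state dependent noise," *SIAM J. Control Optim.* vol. 22 (1984).

[7] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, New York (2003).

[8] A. Kuzmanovic and E. W. Knightly, "Low-rate TCP-targeted denial of service attacks," *Proc. ACM SIGCOMM* (2003).

[9] C.-p. Li and M. J. Neely, "Delay and power-optimal control in multi-class queueing systems," arXiv:1101.2478 (2011).

[10] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.* vol. 58 (1962).

[11] A. M. Makowski and A. Shwartz, "Stochastic approximations and adaptive control of a discrete-time single-server network with random routing," *SIAM J. Control Optim.* vol. 30 (1992).

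[12] P. Nain and K. W. Ross, "Optimal priority assignment with hard constraint," *IEEE Trans. Automat. Control* vol. 31 (1986).

[13] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," *Proc. IEEE Conf. Decision and Control* (2010).

[14] A. Shwartz and A. M. Makowski, "An optimal adaptive scheme for two competing queues with constraints," in *Analysis and Optimization of Systems*, A. Bensoussan and J. L. Lions, eds., Lecture Notes in Control and Information Sciences vol. 83, Springer (1986).
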